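\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\slope}{\mathsf{Slope}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Private Non-Convex Optimization:\\ Optimal Rates in Weakly Concave and Composite Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rates for two non-convex stationarity problems under $\rho$-zero-concentrated differential privacy (zCDP), in high dimension and up to logarithmic factors. Let $\tau=\sqrt d/(n\sqrt\rho)$, which is the rate for convex losses. For Lipschitz weakly concave losses, such as minima of smooth functions, the optimal rate for the empirical risk is $\tau^{1/2}$, so noisy gradient descent cannot be improved. For smooth losses with a data-independent weakly concave regularizer, it is $\tau^{2/3}$, so private variance reduction cannot be improved. The lower bounds also hold for the population risk. They apply to all zCDP algorithms, including those that have unlimited computation, read each loss function in full, and keep their iterates secret. They hold when the Lipschitz constant, the curvature and the initial gap all equal one. In our hard instances, a stationary point in $\R^d$ depends on many independent secrets of nearly $d$ bits each, and every secret belongs to a small group of records. The cases of approximate differential privacy and of smooth objectives without a regularizer are not settled here.
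\end{abstract}

\section{Introduction}

The cost of privacy in convex optimization is well understood. With $n$ records in dimension $d$, it is the cost $\tau\approx\sqrt d/(n\varepsilon)$ of releasing one average of unit vectors \cite{BST14,BFTT19}. A gradient method releases many such averages, but convexity makes this repetition essentially free.

Without convexity, the usual goal is an approximate stationary point. Bassily, Guzm\'an and Menart \cite{BGM21} studied this goal for both smooth and non-smooth losses, and a long line of work has sought better rates. For the empirical risk, noisy gradient descent achieves $\tau^{1/2}$ \cite{WYX17}. If every loss is smooth, variance reduction achieves $\tau^{2/3}$ \cite{ABG23,TC22,MS23}. Both rates exceed $\tau$ because the privacy cost is composed over many gradient evaluations.

Is this composition necessary? An algorithm is free to optimize non-privately and protect only its final answer. That answer has $\tilde O(d)$ significant bits, no more than a single average. To our knowledge, the best published lower bound for unrestricted algorithms is the convex bound $\tau$ \cite{ABG23}.

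We show that under concentrated differential privacy the full cost of composition is unavoidable, for two classes of objectives to which these algorithms apply.

\subsection{Our Results}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Loss & Regularizer & Optimal rate & Dimension & Thm.\\
\hline\hline
Weakly concave & None & $\big(\frac{\sqrt d}{n\sqrt\rho}\big)^{1/2}$ & $d\gtrsim n^{4/3}\rho^{1/3}$ & \ref{thm:upper}, \ref{thm:lower}\\
\hline
Smooth & Weakly concave & $\big(\frac{\sqrt d}{n\sqrt\rho}\big)^{2/3}$ & $d\gtrsim n^{5/4}\rho^{1/4}$ & \ref{thm:upper}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Minimax stationarity rates for the empirical risk under $\rho$-zCDP, with $\rho\le1$ and $d\lesssim n^2\rho$. Logarithmic factors are omitted and all other parameters equal one.}
\end{table}

\noindent{\bf Weakly concave losses.}
A function is weakly concave if it becomes concave after a quadratic is subtracted. Equivalently, it satisfies the descent lemma, which is the only curvature property used in the analysis of gradient descent. The class mirrors the weakly convex class of \cite{BGM21}. It contains smooth functions and their pointwise minima, which arise in clustering, mixed regression and truncated losses. We prove that noisy gradient descent is minimax optimal for it.

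\medskip\noindent{\bf Smooth losses with a regularizer.}
Next, suppose every loss is smooth and the objective includes a known weakly concave term. This term does not depend on the data and consumes no privacy budget, so variance reduction still gives $\tau^{2/3}$. We prove that this rate is optimal too.

\medskip\noindent{\bf The construction.}
Both lower bounds come from one family of instances. There are $T$ small groups of records, and each group holds a secret of nearly $d$ bits, split into $T$ pieces. For every $i$, a stationary point must display the sum of the $i$th pieces of at least half of the groups. These sums fit in $d$ coordinates. Yet for a constant fraction of the groups, they reveal a constant fraction of that group's secret to anyone who knows the other secrets. Under zCDP this requires groups of about $\sqrt{d/\rho}$ records. The groups push in orthogonal directions, so $T$ groups of this size produce a gradient of norm about $\sqrt T\,\tau$.

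Two difficulties arise. First, the objective must recognize correct sums, while the records outside a group must not disclose its secret. We give each remaining record a short random hash of every piece, together with a convex penalty on the values that fail its test. Second, a small gradient norm controls only most of the groups, whereas one wrong piece corrupts a sum. We therefore add the pieces along a binary tree, test all partial sums, and discard faulty subtrees.

\medskip\noindent{\bf Scope.}
The proof uses the strong group privacy of zCDP and does not cover $(\varepsilon,\delta)$-DP. It also uses concave kinks in the objective, so it does not settle the unregularized smooth case or the weakly convex case. See Remark~\ref{rem:scope}.

\subsection{Related Work}

The rate $\tau^{1/2}$ for smooth empirical risks appears in \cite{WYX17,ZZMW17}. Population guarantees were given in \cite{ZCH20,BGM21}. The rate $\tau^{2/3}$ is due to \cite{ABG23,TC22,MS23}, building on recursive variance reduction \cite{FLLZ18}. Our algorithm is the full-batch form of Private SpiderBoost \cite{ABG23}, and we claim no novelty for it. Lowy, Ullman and Wright \cite{LUW24} obtain better rates in low dimension through a warm start. Goldstein stationarity of general Lipschitz losses, a weaker requirement than ours, is studied in \cite{KLT24}.

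Arora et al.\ \cite{ABG23} prove the lower bound $\tau$ and discuss barriers for methods built on private gradient oracles. Menart and Nikolov \cite{MN25} prove lower bounds on the number of gradient queries in private convex optimization. The non-private bounds of \cite{CDHS20,ACD23} also count queries. Query bounds do not constrain an algorithm that sees the losses in full.

Our final step is the zCDP packing argument of Bun and Steinke \cite{BS16}, applied to one group at a time. The use of exponentially many nearly orthogonal directions, which a small sample cannot all test, follows Feldman \cite{Fel16}. The hashes are the linear universal hashes of Carter and Wegman \cite{CW79}.

\section{Preliminaries}

\paragraph{Concentrated Differential Privacy \cite{BS16}.}
Let $D_\lambda$ be the R\'enyi divergence of order $\lambda$, with $D_1$ the Kullback--Leibler divergence. An algorithm $\cA$ is $\rho$-zCDP if $D_\lambda(\cA(S)\|\cA(S'))\le\lambda\rho$ for all $\lambda\geq1$ and all $S,S'\in\cZ^n$ that differ in one record. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta>0$.

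\begin{lem}[\cite{BS16}]\label{lem:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. If $\cA$ is $\rho$-zCDP and $S,S'$ differ in at most $N$ records, then $D_1(\cA(S)\|\cA(S'))\le\rho N^2$.
\end{lem}

\paragraph{Weakly Concave Functions.}
All norms are Euclidean. A function $\Phi:\R^d\to\R$ is $L$-weakly concave if $\Phi-\frac L2\|\cdot\|^2$ is concave. Its superdifferential $\partial\Phi(w)$ is the nonempty set of vectors $v$ such that
\[
\Phi(w')\le\Phi(w)+\ip{v}{w'-w}+\tfrac L2\|w'-w\|^2\qquad\text{for all }w'.
\]
Supergradients of summands add up to a supergradient of the sum. We measure stationarity by the steepest rate of descent,
\[
\slope_\Phi(w)=\max_{\|u\|\le1}\big(-\Phi'(w;u)\big)=\max_{v\in\partial\Phi(w)}\|v\|.
\]
It equals $\|\nabla\Phi(w)\|$ wherever $\Phi$ is differentiable, which is almost everywhere. At other points, $\nabla$ denotes a fixed measurable choice of supergradient.

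\paragraph{Non-Convex Stochastic Optimization.}
Given a loss $f:\R^d\times\cZ\to\R$ and a known regularizer $h:\R^d\to\R$, the empirical and population objectives are
\[
\Phi_S(w)=h(w)+\frac1n\sum_{z\in S}f(w,z),\qquad \Phi_\cD(w)=h(w)+\E_{z\sim\cD}f(w,z).
\]
An objective $\Phi$ has \emph{gap at most $\Delta$} if $\Phi(0)-\inf\Phi\le\Delta$. We consider two settings.
\begin{itemize}
\item \emph{Weakly concave:} every $f(\cdot,z)$ is $L_0$-Lipschitz and $L_1$-weakly concave, and $h=0$.
\item \emph{Composite:} every $f(\cdot,z)$ is $L_0$-Lipschitz and $L_1$-smooth, and $h$ is $L_0$-Lipschitz and $L_1$-weakly concave.
\end{itemize}
Throughout, we write
\[
\tau=\frac{\sqrt d}{n\sqrt\rho},\qquad
\Gamma=\begin{cases}\sqrt{L_1\Delta}/(L_0\tau)&\text{(weakly concave)},\\[2pt] \big(L_1\Delta/(L_0^2\tau)\big)^{2/3}&\text{(composite)},\end{cases}
\qquad \alpha^*=L_0\tau\sqrt\Gamma .
\]
Thus $\alpha^*=(L_0\sqrt{L_1\Delta}\,\tau)^{1/2}$ in the first setting and $\alpha^*=(\sqrt{L_0L_1\Delta}\,\tau)^{2/3}$ in the second.

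\section{Algorithm for Weakly Concave and Composite Objectives}

We first check that the known algorithms attain $\alpha^*$ in these settings. Write $\nabla F_S(w)=\frac1n\sum_{z\in S}\nabla f(w,z)$. With $q=1$, Algorithm~\ref{alg} is noisy gradient descent.

\begin{algorithm}[h]
\caption{Noisy Gradient Descent with Variance Reduction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, privacy parameter $\rho$, number of phases $J$, phase length $q$
\STATE $\eta=\frac1{4L_1}$,\quad $\sigma_1^2=\frac{4JL_0^2}{n^2\rho}$,\quad $\sigma_2^2=\frac{4JqL_1^2}{n^2\rho}$
\STATE Draw $w_0$ uniformly from the ball of radius $\Delta/(2L_0)$ around $0$
\FOR{$t=0$ to $Jq-1$}
\IF{$q$ divides $t$}
\STATE $v_t=\nabla F_S(w_t)+\mathcal N(0,\sigma_1^2I)$
\ELSE
\STATE $v_t=v_{t-1}+\nabla F_S(w_t)-\nabla F_S(w_{t-1})+\mathcal N(0,\sigma_2^2\|w_t-w_{t-1}\|^2I)$
\ENDIF
\STATE $u_t=v_t+\nabla h(w_t)$,\quad $w_{t+1}=w_t-\eta u_t$
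\ENDFOR
\STATE Output $\widehat w$ drawn uniformly from $w_0,\dots,w_{Jq-1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose $\Gamma\ge1$ and let $J=\lceil\Gamma\rceil$. Let $q=1$ in the weakly concave setting and $q=\lceil1/(\tau\sqrt J)\rceil$ in the composite setting. Algorithm~\ref{alg} is $\rho$-zCDP. If $\Phi_S$ has gap at most $\Delta$, then $\E[\slope_{\Phi_S}(\widehat w)]\le5\alpha^*$.
\end{thm}
\begin{proof}
Gradients have sensitivity $2L_0/n$. Gradient differences, which are used only for smooth losses, have sensitivity $2L_1\|w_t-w_{t-1}\|/n$. By Lemma~\ref{lem:zcdp}, each type of step costs at most $\rho/2$ in total.

Every iterate has a density, so $\Phi_S$ is almost surely differentiable there. Put $\xi_t=u_t-\nabla\Phi_S(w_t)$. Since $\Phi_S$ is $2L_1$-weakly concave,
\[
\Phi_S(w_{t+1})\le\Phi_S(w_t)-\tfrac\eta2\|\nabla\Phi_S(w_t)\|^2+\tfrac\eta2\|\xi_t\|^2-\tfrac\eta4\|u_t\|^2.
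\]
The error $\xi_t$ is the sum of the noise added during the current phase. Hence
\[
\sum_t\E\|\xi_t\|^2\le Jq\,d\sigma_1^2+(q-1)d\sigma_2^2\eta^2\sum_t\E\|u_t\|^2,
\]
and $(q-1)d\sigma_2^2\eta^2=(q-1)qJ\tau^2/4\le1/2$. Summing over $t$ and using $\Phi_S(w_0)-\inf\Phi_S\le2\Delta$ gives
\[
\E\|\nabla\Phi_S(\widehat w)\|^2\le\frac{16L_1\Delta}{Jq}+4JL_0^2\tau^2\le24L_0^2\tau^2\Gamma.\qedhere
\]
\end{proof}

\section{Lower Bounds for Weakly Concave and Composite Objectives}

Our main result matches Theorem~\ref{thm:upper} up to a power of $\log\Gamma$.

\begin{thm}\label{thm:lower}
There is a universal constant $C$ such that the following holds in each of the two settings. Suppose that $\rho\le1$, $d\geq3$,
\[
4\le\Gamma\le1/\tau\qquad\text{and}\qquad d\ge Cn\Gamma\log^Cd .
\]
Then there are a finite set $\cZ$, a loss $f$ and a regularizer $h$ in that setting such that, for every $\rho$-zCDP algorithm $\cA:\cZ^n\to\R^d$:
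\begin{itemize}
\item[(a)] there is a dataset $S$ for which $\Phi_S$ has gap at most $\Delta$ and, with probability at least $1/2$,
\[\slope_{\Phi_S}(\cA(S))\ge\frac{\alpha^*}{C\log^C\Gamma};\]
\item[(b)] there is a distribution $\cD$ for which $\Phi_\cD$ has gap at most $\Delta$ and the same bound holds for $\slope_{\Phi_\cD}(\cA(S))$, with probability at least $1/2$ over $S\sim\cD^n$ and $\cA$.
\end{itemize}
\end{thm}

If $L_0=L_1=\Delta=1$, the condition $4\le\Gamma\le1/\tau$ holds in both settings whenever $\tau\le1/8$.

We build the instance in Section~\ref{sec:instance}. Section~\ref{sec:stationary} shows that its stationary points display correct sums of secrets, and Section~\ref{sec:privacy} shows that a private algorithm cannot produce these sums.

\subsection{The Hard Instance}\label{sec:instance}

The instance has parameters $T=2^k\ge4$, integers $b\ge T$ and $b_0\geq1$, and $0<\beta\le1/(4T)$. We use the constants
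\begin{gather*}
K=2k,\qquad W=1+Kk,\qquad \Lambda=20W,\\
\kappa=\frac1{300K},\qquad\theta=\frac\kappa{20},\qquad\nu=\frac\theta4,\qquad A=\frac{4\Lambda}\nu .
\end{gather*}
These constants and their reciprocals are all bounded by a polynomial in $k$.

\paragraph{Secrets and labels.}
There are $T$ \emph{groups} $j\in[T]$ and $T$ \emph{slots} $i\in[T]$. The secret is a table $m=(m_{j,i})$ with entries in $\F^b$. A \emph{label} is a triple $e=(i,U,u)$ with $i\in[T]$, $U\subseteq[T]$ and $u\in\F^b$. It is \emph{true} if $u=\sum_{j\in U}m_{j,i}$, and \emph{false} otherwise.

Independently of $m$, fix a unit vector $g_e\in\R^D$ for every label, such that
\begin{equation}\label{eq:code}
|\ip{g_e}{g_{e'}}|\le\nu/\Lambda\qquad(e\ne e').
\end{equation}
There are at most $2^{3b}$ labels. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $D=O(b\Lambda^2/\nu^2)$. We write $g_{j,i}$ for the vector of the true label $(i,\{j\},m_{j,i})$.

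\paragraph{Registers.}
A point $x=(s,(y_r)_r)$ consists of a vector $s\in\R^T$ and a vector $y_r\in\R^D$ for each \emph{register} $r$. Arrange the dyadic blocks $B\subseteq[T]$ of groups in a binary tree of depth $k$. There are two kinds of registers.
\begin{itemize}
\item \emph{Work registers.} A block $B$ with $|B|\geq2$ has registers $(B,c)$ for $c\in[K]$. A leaf $\{j\}$ has the single register $(\{j\},K)$, whose vector we write as $y_j$. Register $r=(B,c)$ has weight $\omega_r=|B|/T$. A label $(i,U,u)$ \emph{fits} it if $U\subseteq B$ and $|U|\ge c|B|/K$.
\item \emph{Storage registers.} Each slot $i$ has one register of weight $1$. The labels that fit it are the $(i,U,u)$ with $|U|\ge T/2$.
\end{itemize}
The work registers have total weight $W$. We use the Euclidean norm $\|x\|^2=\|s\|^2+\sum_r\omega_r\|y_r\|^2$ and take gradients in $x$ with respect to it. Thus the gradient of $\sum_r\omega_r\psi_r(y_r)$ has $r$-component $\nabla\psi_r(y_r)$.

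To \emph{decode} a storage register $r$, take the label that fits it and maximizes $\ip{g_e}{y_r}$, breaking ties in a fixed order. We call $x$ \emph{correct} if all $T$ decoded labels are true.

\paragraph{The data-independent term.}
A \emph{configuration} $\sigma$ specifies an \emph{active slot} $i\in\{0,1,\dots,T\}$ and a mode for each register. The possible modes and their scores at $y=y_r$ are as follows, where $e$ must fit the register.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
Mode & empty & primed with $e$ & holding $e$ & sealed with $e$\\ \hline
Score & $0$ & $\kappa(\ip{g_e}{y}+\theta)$ & $\ip{g_e}{y}-\theta$ & $\Lambda(\ip{g_e}{y}-\frac12)$
\end{tabular}
\end{center}
A configuration must obey three rules.
\begin{itemize}
\item[(R1)] Only storage registers may be sealed. If $i\ge1$, then storage register $i$ is not sealed, and all labels in work registers have slot $i$. If $i=0$, then all storage registers are sealed and all work registers are empty.
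\item[(R2)] Leaves are never primed. A register of a block with children $B_0,B_1$ may be primed only with a label $(i,U_0\cup U_1,u_0+u_1)$, where for each $l\in\{0,1\}$ either $(U_l,u_l)=(\emptyset,0)$ or some register of $B_l$ holds $(i,U_l,u_l)$.
\item[(R3)] A storage register may be primed only if its slot is active, and only with a label held by a register of the root block $[T]$.
\end{itemize}
Let $\ell_\sigma(x)=s_i+\sum_r\omega_r\cdot(\text{score of }r)$, where $s_0=0$. This function is affine. Let $\hub_R(t)$ equal $t^2/2$ for $t\le R$ and $Rt-R^2/2$ for $t\ge R$. Define
\[
h_0(x)=\hub_R(\|x\|)-\max_\sigma\ell_\sigma(x),\qquad R=4\Lambda\sqrt T .
\]
The function $h_0$ does not depend on $m$, and it treats true and false labels alike. Informally, a primed register is pulled toward $g_e$ far enough that holding $e$ becomes preferable. This moves sums up the tree. Sealing a slot frees the work registers for the next one.

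\paragraph{Holder records.}
A \emph{holder} of group $j$ is the record $z=(j,m_{j,1},\dots,m_{j,T})$. Its loss is $\varphi(x,z)=-\frac{\kappa}{\beta T}\,q_j(s,y_j)$, where
\[
q_j(s,y)=\begin{cases}\max_{i\in[T]}\{\ip{g_{j,i}}{y}+10s_i\}&\text{(weakly concave)},\\[3pt]
\sqrt T\sum_{i\in[T]}\zeta(\|s-\one_i\|)\sin\big(\ip{g_{j,i}}{y}/\sqrt T\big)&\text{(composite)}.\end{cases}
\]
Here $\one_i$ is the $i$th basis vector of $\R^T$, and we put $\one_0=0$. The function $\zeta:[0,\infty)\to[0,1]$ is a fixed $C^2$ function that equals $1$ on $[0,\frac14]$, vanishes on $[\frac12,\infty)$, and has $|\zeta'|\le8$. The terms of the sum therefore have disjoint supports.

In both cases the ordinary partial gradients, taken along any maximizing index in the first case, satisfy
\begin{equation}\label{eq:q1}
\|\nabla_yq_j\|\le1,\qquad\|\nabla_sq_j\|\le10\min\{\sqrt T,\,1+\|y\|\}.
\end{equation}
Moreover, for $i\in[T]$,
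\begin{equation}\label{eq:q2}
\|s-\one_i\|\le\tfrac14\ \text{ and }\ \|y\|\le2\quad\Longrightarrow\quad\nabla_yq_j=\lambda g_{j,i}\ \text{ for some }\lambda\in[\tfrac12,1].
\end{equation}
In the first case this holds because $10(s_i-s_{i'})\ge5>2\|y\|$ for $i'\ne i$. In the second it holds because $\cos1>\frac12$.

\paragraph{Checker records.}
A \emph{checker} is a record $z=(H,(Hm_{j,i})_{j,i})$ with $H\in\F^{b_0\times b}$. It \emph{rejects} the label $(i,U,u)$ if $Hu\ne\sum_{j\in U}Hm_{j,i}$. It never rejects a true label. For uniformly random $H$, it rejects any given false label with probability $1-2^{-b_0}$. Its loss is the smooth convex function
\[
\varphi(x,z)=\sum_r\omega_r\,A\,\hub_1\big(\dist(y_r,C_z)\big),\qquad C_z=\{y:\ip{g_e}{y}\le\nu\text{ for all }e\text{ rejected by }z\}.
\]
We compare it with an ideal checker that rejects every false label:
\begin{gather*}
C_*=\{y:\ip{g_e}{y}\le\nu\text{ for all false }e\},\\
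\psi(y)=A\,\hub_1(\dist(y,C_*)),\qquad\Psi(x)=\sum_r\omega_r\psi(y_r).
\end{gather*}

\paragraph{The distribution.}
Let $\cZ$ consist of all holders and checkers, for all tables $m$. Under $\cD_m$, a record is the holder of group $j$ with probability $\beta$, for each $j$. Otherwise it is a checker with uniformly random $H$.

For a dataset drawn from $\cD_m$, or for $\cD_m$ itself, let $\pi_0$ be the mass of the checkers and $\beta\pi_j$ the mass of group $j$. Call it \emph{balanced} if $\pi_j\in[\frac12,2]$ for all $j\in[T]$. This implies $\pi_0\in[\frac12,1]$. Its \emph{unscaled objective} is $h_0$ plus the average of $\varphi(\cdot,z)$.

\begin{lem}\label{lem:regular}
Let $M=1/(\beta\sqrt T)$. There is a number $\sP=O(k^7)$, depending only on $k$ and satisfying $\sP\ge8/\nu$, such that:
\begin{itemize}
\item[(a)] The dimension of $x$ is at most $\sP bT$.
\item[(b)] The functions $h_0$, $\varphi(\cdot,z)$ and $h_0+\varphi(\cdot,z)$ are $\sP M$-Lipschitz, and $h_0$ is $1$-weakly concave.
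\item[(c)] In the weakly concave setting, $h_0+\varphi(\cdot,z)$ is $\sP$-weakly concave. In the composite setting, $\varphi(\cdot,z)$ is $\sP M$-smooth.
\item[(d)] Every balanced unscaled objective has gap at most $\sP T$.
\end{itemize}
\end{lem}
\begin{proof}
There are $O(kT)$ registers and $D=O(k^6b)$, which gives (a).

Each $\ell_\sigma$ has squared gradient norm at most $1+W+\Lambda^2T\le2\Lambda^2T$. For balanced weights, \eqref{eq:q1} shows that $\frac\kappa T\sum_j\pi_jq_j$ has Lipschitz constant at most $2\kappa+20\kappa\sqrt T\le\sqrt T$. Therefore
\begin{equation}\label{eq:lip}
\max_\sigma\ell_\sigma+\frac\kappa T\sum_j\pi_jq_j\quad\text{is $(R/2)$-Lipschitz.}
\end{equation}
Checker losses are nonnegative and vanish at $0$. So the gap is at most $\sup_{t\geq0}(Rt/2-\hub_R(t))=R^2/8$, which gives (d).

The function $h_0$ is $2R$-Lipschitz, and it is a $1$-smooth function minus a convex one. A checker loss is $A\sqrt{W+T}$-Lipschitz and $A$-smooth. By \eqref{eq:q1}, $q_j$ is $11\sqrt T$-Lipschitz in $x$, so a holder loss is $M$-Lipschitz. In the weakly concave setting a holder loss is concave. In the composite setting it is $O(M)$-smooth, because $q_j/\sqrt T$ is $O(1)$-smooth in the orthonormal coordinates $(s,y_j/\sqrt T)$. Since $M\ge\sqrt T$, (b) and (c) follow.
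\end{proof}

At any fixed point, a random checker almost always acts exactly like the ideal one.

\begin{lem}\label{lem:agree}
Fix $m$ and $x$, and suppose $x$ has dimension at most $d$. A checker $z$ with uniformly random $H$ satisfies $\nabla\varphi(x,z)=\nabla\Psi(x)$ with probability at least $1-d\,2^{-b_0}$.
\end{lem}
\begin{proof}
Let $\bar y_r$ be the projection of $y_r$ onto the polyhedron $C_*$. By Carath\'eodory's theorem for cones, $y_r-\bar y_r$ is a nonnegative combination of at most $D$ vectors $g_e$ whose constraints are tight at $\bar y_r$. If $z$ rejects these labels, then $\bar y_r\in C_*\subseteq C_z$ is also the projection of $y_r$ onto $C_z$. The two gradients then have the same $r$-component. Over all registers, at most $d$ false labels are involved, and a union bound finishes the proof.
\end{proof}

\subsection{Stationary Points Are Correct}\label{sec:stationary}

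Replacing every checker by the ideal one gives the function
\[
\Phi_\pi=h_0+\pi_0\Psi-\frac\kappa T\sum_{j\in[T]}\pi_jq_j .
\]

\begin{lem}\label{lem:correct}
If the weights $\pi$ are balanced and $\slope_{\Phi_\pi}(x)\le\nu/4$, then $x$ is correct.
\end{lem}
\begin{proof}
Fix a configuration $\sigma$ that maximizes $\ell_\sigma(x)$, and let $i$ be its active slot. Using $\nabla\ell_\sigma$ for the maximum gives a supergradient $v$ of $\Phi_\pi$ at $x$, so $\|v\|\le\nu/4$. We will repeatedly use that no legal change to $\sigma$ increases $\ell_\sigma(x)$.

\medskip\noindent\emph{Step 1: the equilibrium equations.}
The convex function $\Psi$ is minimized at $0$, so $\ip{\nabla\Psi(x)}{x}\ge0$. If $\|x\|>R$, then \eqref{eq:lip} would give $\ip{v}{x}\ge R\|x\|/2$, which is impossible. Hence $\|x\|\le R$, and the components of $v$ satisfy
\begin{equation}\label{eq:eq}
s=\one_i+\frac\kappa T\sum_j\pi_j\nabla_sq_j+v_s,\qquad y_r+\pi_0\nabla\psi(y_r)=p_r+v_r .
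\end{equation}
Here $p_r$ is $0$, $\kappa g_e$, $g_e$ or $\Lambda g_e$, according to the mode of $r$. At leaf $j$ it includes the additional term $\kappa\pi_j\nabla_yq_j$.

Call a register \emph{good} if $\|v_r\|\le\nu$. Since $\sum_r\omega_r\|v_r\|^2\le\nu^2/16$, the other registers have total weight at most $1/16$. In particular, all root and storage registers are good. We record three facts.
\begin{itemize}
\item[(F1)] Every register satisfies $\|y_r\|\le\|p_r\|+\|v_r\|$.
\item[(F2)] If $r$ is good and $p_r=\lambda g_e$ with $e$ true and $0\le\lambda\le\Lambda$, then $\|y_r-p_r\|\le\nu$.
\item[(F3)] If $r$ is good and $e$ is false, then $\ip{g_e}{y_r}\le\theta/2$.
\end{itemize}
Since $\psi$ is convex, the map $(I+\pi_0\nabla\psi)^{-1}$ is nonexpansive. It fixes every point of $C_*$. This gives (F1), because $0\in C_*$, and (F2), because $\lambda g_e\in C_*$ by \eqref{eq:code}. For (F3), the inequality $\ip{y_r}{\nabla\psi(y_r)}\ge0$ gives
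\[
\tfrac A2\min\{1,\dist(y_r,C_*)\}\le\pi_0\|\nabla\psi(y_r)\|\le\|p_r+v_r\|\le2\Lambda .
\]
Thus $\dist(y_r,C_*)\le\nu$, and $\ip{g_e}{y_r}\le2\nu=\theta/2$.

By (F1), every work register has $\|y_r\|\le1+2\kappa+\|v_r\|$. So good leaves have $\|y_j\|\le2$, and also $\frac1T\sum_j\|y_j\|\le2$. Now \eqref{eq:q1} and \eqref{eq:eq} yield
\begin{equation}\label{eq:s}
\|s-\one_i\|\le60\kappa+\nu/4\le\tfrac14 .
\end{equation}

\medskip\noindent\emph{Step 2: good registers hold only true labels.}
Suppose a good register $r$ holds a false label. By (F3), emptying it gains at least $\omega_r\theta/2$. This may violate (R2) or (R3) for primed registers of the parent block or, if $r$ belongs to the root, for the active storage register. These registers have total weight at most $2K\omega_r$.

Switch each of them that is primed to the better of two modes: empty, or holding the same label. The resulting configuration is legal. For every real $t$,
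\[
\kappa(t+\theta)-\max\{0,t-\theta\}\le2\kappa\theta ,
\]
so these switches lose at most $4K\kappa\theta\omega_r<\omega_r\theta/2$. This contradicts the choice of $\sigma$.

\medskip\noindent\emph{Step 3: priming leads to holding.}
Suppose $r$ is good and not sealed. Suppose also that the rules allow it to be primed with at least one label, and that every such label is true. We claim that $r$ holds a label.

If $r$ is empty, then $\|y_r\|\le\nu$ by (F1). Priming it would raise its score by at least $\kappa(\theta-\nu)>0$. If $r$ is primed with $e$, then $t=\ip{g_e}{y_r}\ge\kappa-\nu$ by (F2). Holding $e$ would raise its score by $(1-\kappa)t-(1+\kappa)\theta>0$. Both changes are legal, which proves the claim.

\medskip\noindent\emph{Step 4: if $i\ge1$, then storage register $i$ holds a true label.}
First, every good leaf holds a label. Indeed, suppose leaf $j$ is good and empty. By \eqref{eq:q2} and \eqref{eq:s}, $p_j=\lambda g_{j,i}$ with $\lambda\in[\kappa/4,2\kappa]$. By (F2), holding the label $(i,\{j\},m_{j,i})$ would score at least $\kappa/4-\nu-\theta>0$, a contradiction.

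Let $c(B)$ be the largest $c$ such that $(B,c)$ holds a label, with $c(B)=0$ if there is none. Call a non-leaf block \emph{spoiled} if it or one of its children has a register that is not good. A register of weight $\omega$ that is not good spoils blocks of total weight at most $3\omega$, where block $B$ has weight $|B|/T$. So the spoiled blocks of all levels together have weight at most $3/16$.

Let $B$ be unspoiled, with children $B_0,B_1$, and put $c=\lfloor(c(B_0)+c(B_1))/2\rfloor$. If $c\ge1$, the labels that witness $c(B_0)$ and $c(B_1)$ combine into a label that fits $(B,c)$. By Step 2, all labels held by the children are true. Hence every label allowed by (R2) is true, and Step 3 shows that $(B,c)$ holds a label. Thus, whether or not $c\geq 1$,
\[
c(B)\ge\frac{c(B_0)+c(B_1)}2-\frac12 .
\]
Now follow the average of $c(B)/K$ over the blocks of each level. At the leaves it is at least $15/16$. Rounding costs at most $1/(2K)$ per level, and spoiled blocks cost at most $3/16$ altogether. Therefore
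\[
\frac{c([T])}K\ge\frac{15}{16}-\frac k{2K}-\frac3{16}=\frac12 .
\]
So a root register holds a label that fits storage register $i$. All labels held at the root are true by Step 2. By Steps 3 and 2, storage register $i$ holds a true label.

\medskip\noindent\emph{Step 5: all slots are sealed with true labels.}
Suppose $i\ge1$. Let $e$ be the label held by storage register $i$, and let $y$ be the vector in that register. By (F2), $\|y-g_e\|\le\nu$. Seal this register with $e$, empty all work registers, and activate any unsealed slot, or slot $0$ if there is none. The new configuration is legal.

Sealing gains at least $0.4\Lambda-2=8W-2$. By \eqref{eq:s}, changing the active slot loses at most $3/2$. Emptying the work registers loses at most
\[
\sum_{r\text{ work}}\omega_r(\|y_r\|+\kappa\theta)\le(1+3\kappa)W+\sqrt W\,\|v\|\le2W .
\]
The net gain is positive, a contradiction. Hence $i=0$, and all storage registers are sealed.

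If one of them were sealed with a false label, its score would be at most $-\Lambda/4$ by (F3). Emptying it and activating its slot would gain at least $\Lambda/4-1/4>0$. So each storage register is sealed with a true label $e$. By (F2), its vector is within $\nu$ of $\Lambda g_e$, and by \eqref{eq:code} it decodes to $e$.
\end{proof}

\subsection{Private Algorithms Cannot Be Correct}\label{sec:privacy}

From now on, $m$ is uniformly random, $S\sim\cD_m^n$, and $\cA$ is a $\rho$-zCDP algorithm with $\rho\le1$ that outputs a point $x$.

\begin{lem}\label{lem:packing}
Suppose $b\ge\max\{2nb_0,256\}$ and $\beta n=\frac1{30}\sqrt{bT/\rho}$. Then $\cA(S)$ is correct with probability less than $1/4$.
\end{lem}
\begin{proof}
Let $E_j$ be the event that at least $T/4$ of the decoded labels $(i,U,u)$ are true and have $j\in U$. Every decoded label has $|U|\ge T/2$. By counting, a correct output satisfies $E_j$ for at least a third of the groups. So if the lemma fails, some $j$ has $\Pr[E_j]\ge1/12$.

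Obtain $S'$ from $S$ by replacing every holder of group $j$ with one fixed record that does not depend on $m$. Let $P$ and $Q$ be the laws of $(m,\cA(S))$ and $(m,\cA(S'))$. The number $N$ of replaced records is binomial with mean $\beta n\ge1$. By Lemma~\ref{lem:zcdp} and convexity of the divergence,
\begin{equation}\label{eq:KL}
D_1(P\|Q)\le\rho\,\E N^2\le2\rho(\beta n)^2=bT/450 .
\end{equation}

To bound $Q(E_j)$, condition on $S'$, on the secrets of the other groups, and on the coins of $\cA$. This fixes the decoded labels. The record types and the matrices $H$ are independent of $m$, and $S'$ imposes at most $nb_0$ linear equations on each $m_{j,i}$. So these $T$ pieces are conditionally independent, each uniform on an affine space of dimension at least $b/2$. A label $(i,U,u)$ with $j\in U$ is true for exactly one value of $m_{j,i}$. A union bound over sets of slots gives
\[
Q(E_j)\le2^T\,2^{-(b/2)(T/4)}\le2^{-bT/16}.
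\]
By data processing,
\[
D_1(P\|Q)\ge P(E_j)\ln\frac1{Q(E_j)}-\ln2\ge\frac{bT\ln2}{192}-\ln2 .
\]
Since $bT\ge1024$, this contradicts \eqref{eq:KL}.
\end{proof}

For the empirical objective, we must also rule out that the algorithm steers toward a point where one of its own checkers makes a mistake.

\begin{lem}\label{lem:sample}
Suppose $x$ has dimension at most $d$. With probability at least $1-3n\sqrt{d\,2^{-b_0}}$, every checker $z\in S$ satisfies $\nabla\varphi(x,z)=\nabla\Psi(x)$ at $x=\cA(S)$.
\end{lem}
\begin{proof}
Fix $l\in[n]$. Let $E$ be the event that $z_l$ is a checker and violates the equality at the output. Let $S'$ be $S$ with $z_l$ redrawn from $\cD_m$. Let $P$ and $Q$ be the laws of $(m,S,S',\cA(S))$ and $(m,S,S',\cA(S'))$.

Under $Q$, the record $z_l$ is independent of the output given $m$. Hence $Q(E)\le d\,2^{-b_0}$ by Lemma~\ref{lem:agree}. Since $D_2(P\|Q)\le2\rho\le2$, the Cauchy--Schwarz inequality gives $P(E)\le3\sqrt{Q(E)}$. Now sum over $l$.
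\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $T$ be the largest power of two not exceeding $\Gamma$. With $\sP$ from Lemma~\ref{lem:regular} and a large universal constant $C_0$, set
\[
b=\Big\lfloor\frac d{\sP T}\Big\rfloor,\qquad b_0=\lceil C_0\log_2d\rceil,\qquad\beta=\frac{\sqrt{bT/\rho}}{30n}.
\]
The hypotheses imply $T\le n\le d$. If $C$ is large enough compared with $C_0$, then $b\ge2nb_0\ge\max\{T,256\}$. Moreover,
\begin{equation}\label{eq:beta}
\frac{\tau}{43\sqrt\sP}\le\beta\le\frac\tau{30}\le\frac1{4T}.
\end{equation}
So the instance is well defined, and it has dimension at most $d$. We embed it isometrically in $\R^d$ and ignore the unused coordinates.

\medskip\noindent\emph{Population objective.}
The distribution $\cD_m$ is balanced. Its unscaled objective differs from $\Phi_\pi$ by a smooth function. By Lemma~\ref{lem:agree}, for large $C_0$ the gradient of this function has norm at most
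\[
2A\sqrt{W+T}\;d\,2^{-b_0}\le\nu/8
\]
at every point. By Lemma~\ref{lem:correct}, every point of slope at most $\nu/8$ is correct. By Lemma~\ref{lem:packing}, the output has slope greater than $\nu/8$ with probability at least $3/4$. The same is then true for some fixed $m$.

\medskip\noindent\emph{Empirical objective.}
We have $\beta n\ge T\sqrt{2b_0}/30$. For large $C_0$, a Chernoff bound shows that $S$ is balanced with probability at least $1-2Te^{-\beta n/8}\ge7/8$. The conclusion of Lemma~\ref{lem:sample} also holds with probability at least $7/8$. By Lemma~\ref{lem:packing}, with probability at least $1/2$ both events occur and the output is not correct.

In that case the unscaled empirical objective has the same slope at the output as $\Phi_\pi$. This slope exceeds $\nu/4$ by Lemma~\ref{lem:correct}. By averaging, there is a balanced dataset for which this happens with probability at least $1/2$ over the coins of $\cA$.

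\medskip\noindent\emph{Scaling.}
Let $a=L_0/(\sP M)=L_0\beta\sqrt T/\sP$. In the weakly concave setting, put
\[
\gamma=\frac{a\sP}{L_1},\qquad f(w,z)=a\gamma\big(h_0(w/\gamma)+\varphi(w/\gamma,z)\big),\qquad h=0 .
\]
In the composite setting, put
\[
\gamma=\frac{L_0}{L_1},\qquad f(w,z)=a\gamma\,\varphi(w/\gamma,z),\qquad h(w)=a\gamma\,h_0(w/\gamma).
\]
By Lemma~\ref{lem:regular}, these functions satisfy the assumptions of their settings. The gap is at most $a\gamma\sP T$. This equals $L_0^2\beta^2T^2/L_1$ in the first case and $L_0^2\beta T^{3/2}/L_1$ in the second. Both are at most $\Delta$, because $\beta\le\tau$ and $T\le\Gamma$.

Apply the preceding arguments to the algorithm $\cA/\gamma$. Scaling multiplies slopes by $a$. So, by \eqref{eq:beta} and $T\ge\Gamma/2$, with probability at least $1/2$ the slope at the output is at least
\[
\frac{a\nu}8\ge\frac{L_0\beta\sqrt T}{\sP^2}\ge\frac{L_0\tau\sqrt\Gamma}{61\,\sP^{5/2}}=\frac{\alpha^*}{61\,\sP^{5/2}} .
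\]
Since $\sP=O(\log^7\Gamma)$, the theorem follows. \qed

\begin{rem}[Tightness for the population risk]
Part (b) is matched when $L_0\sqrt\rho\le\alpha^*$. Run Algorithm~\ref{alg} on $S\sim\cD^n$, and suppose the empirical gap is $O(\Delta)$ in expectation. The proof of Theorem~\ref{thm:upper} gives $\E\|\nabla\Phi_S(\widehat w)\|=O(\alpha^*)$.

Let $u(w)$ be the unit vector along $\nabla\Phi_\cD(w)$, or $0$ if that gradient vanishes. By Pinsker's inequality, redrawing $z_l$ in the input changes the law of $(\widehat w,z_l)$ by at most $\sqrt{\rho/2}$ in total variation. Applying this to $\ip{u(\widehat w)}{\nabla f(\widehat w,z_l)}$ and averaging over $l$ gives
\[
\E\|\nabla\Phi_\cD(\widehat w)\|\le\E\|\nabla\Phi_S(\widehat w)\|+L_0\sqrt{2\rho}.
\]
The condition on the empirical gap can be replaced by the assumption that it is at most $\Delta$ except with probability $O(\alpha^*/L_0)$, since slopes never exceed $2L_0$. Our instances satisfy this assumption, by the Chernoff bound above. We do not claim a matching population upper bound for larger $\rho$.
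\end{rem}

\begin{rem}[What remains open]\label{rem:scope}
Each holder record in our instance is repeated about $\beta n\geq\sqrt{d/\rho}/\mathrm{polylog}(d)$ times. An $(\varepsilon,\delta)$-DP algorithm can release any record that is repeated $O(\log(n/\delta)/\varepsilon)$ times. The instance is therefore easy under approximate privacy with the usual values of $\delta$.

Also, smoothing the maximum in $h_0$ creates saddle points where two configurations tie, and these need not be correct. Hence Theorem~\ref{thm:lower} does not extend to unregularized smooth objectives. It does show that a zCDP algorithm which beats $\tau^{2/3}$ for them in high dimension cannot keep that guarantee when a known weakly concave term is added.
\end{rem}

\begin{thebibliography}{ZZMW17}
\bibitem[ABG+23]{ABG23} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
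\bibitem[ACD+23]{ACD23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[BFTT19]{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.
\bibitem[BGM21]{BGM21} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. In \emph{NeurIPS}, 2021.
\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[BST14]{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem[CDHS20]{CDHS20} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
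\bibitem[CW79]{CW79} J.~L.~Carter and M.~Wegman. Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 1979.
\bibitem[Fel16]{Fel16} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.
\bibitem[FLLZ18]{FLLZ18} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[KLT24]{KLT24} G.~Kornowski, D.~Liu, and K.~Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880, 2024.
\bibitem[LUW24]{LUW24} A.~Lowy, J.~Ullman, and S.~Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. In \emph{ICML}, 2024.
\bibitem[MN25]{MN25} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
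\bibitem[MS23]{MS23} T.~Murata and T.~Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. In \emph{ICML}, 2023.
\bibitem[TC22]{TC22} H.~Tran and A.~Cutkosky. Momentum aggregation for private non-convex ERM. In \emph{NeurIPS}, 2022.
\bibitem[WYX17]{WYX17} D.~Wang, M.~Ye, and J.~Xu. Differentially private empirical risk minimization revisited: Faster and more general. In \emph{NeurIPS}, 2017.
\bibitem[ZCH+20]{ZCH20} Y.~Zhou, X.~Chen, M.~Hong, Z.~S.~Wu, and A.~Banerjee. Private stochastic non-convex optimization: Adaptive algorithms and tighter generalization bounds. arXiv:2006.13501, 2020.
\bibitem[ZZMW17]{ZZMW17} J.~Zhang, K.~Zheng, W.~Mou, and L.~Wang. Efficient private ERM for smooth objectives. In \emph{IJCAI}, 2017.
\end{thebibliography}
\end{document}
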